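\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem*{theorem-non}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\bH}{\mathbf H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Reconstructing random pixels from boundary data:\\ the exact growth rate of the subsampled Hessian's condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite set of measurements determines only some of the parameters of a discretized inverse problem. Jin, Li, Nair and Stechmann proposed to select these parameters at random and to examine the corresponding submatrix of the Hessian. In their elliptic example the sensors are placed in the interior, to avoid the instability of electrical impedance tomography.

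What does a random selection cost when the sensors stay on the boundary? How much do further measurements help? We answer both questions for a homogeneous ball in $\R^d$. With $m$ random pixels and $r$ independent measurements, $m/r\to\alpha\in(0,1)$, the condition number is $\exp((\gamma+o(1))m^{1/d})$. We identify $\gamma$, and the noise amplification at every selected pixel, through a complex Monge--Amp\`ere problem on the Lie ball. For pixels away from the boundary, a fixed number of measurements per unknown is as good as the entire Dirichlet-to-Neumann map. In a ball of pixels, suitably weighted random sampling comes arbitrarily close to the rate of the best deterministic selection.
\end{abstract}

\section{Introduction}
Electrical impedance tomography (EIT) infers the coefficient of $\nabla\cdot(\sigma\nabla v)=0$ in a domain $\Omega$ from the Dirichlet-to-Neumann map $\Lambda_\sigma:v|_{\partial\Omega}\mapsto\sigma\partial_\nu v|_{\partial\Omega}$. In a computation, $\sigma$ is described by $N$ pixel values, finitely many boundary patterns $Y_a$ are applied, and one solves
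\begin{equation}\label{eq:loss}
\min_{\sigma\in\R^N}\ \frac12\sum_{a,b}\big\langle(\Lambda_\sigma-\Lambda_{\sigma_*})Y_a,Y_b\big\rangle^2 .
\end{equation}
On a fine grid, the Hessian $\bH^N$ of this loss at the true medium $\sigma_*$ has rank $r\ll N$. The approach of Jin, Li, Nair and Stechmann \cite{JLNS} is to reconstruct only $m$ randomly drawn pixels. Local stability is then governed by the associated $m\times m$ principal submatrix $\bH_s$.

\subsection{Motivation and objective of this work}
The main theorem of \cite{JLNS} bounds $\cond(\bH_s)$ under a coherence hypothesis, which forces
\[
m\le\frac1{149\log r}\Big(\frac{\min_i\bH^N_{ii}}{\max_{i\ne j}|\bH^N_{ij}|}\Big)^2 .
\]
For \eqref{eq:loss} on a fine grid, adjacent pixels have almost the same effect on the data, and the right side is below one. One also expects exponential ill-conditioning from boundary data. The quantity to compute is therefore the exponent, and we ask:
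\begin{center}
\emph{At what exact rate does the subsampled EIT Hessian degenerate,\\ and how does this rate depend on the number of measurements?}
\end{center}

\subsection{Key strategy and main results}
In a homogeneous ball, the sensitivities of the measurements are polynomials. We show that the data norm corresponds to the maximum norm on a complex extension $\B\subset\C^d$ of $\Omega$, the Lie ball. The variance of a reconstructed pixel then measures how large a bounded polynomial can be at one sample point while it vanishes at all the others.

We solve this extremal problem in two steps. First, independent real points nearly maximize a suitably weighted Vandermonde determinant. This settles all but $o(m)$ of the points. Second, \emph{every} subset of $o(m)$ sample points can be annihilated at negligible cost. The second step is needed because a single bad pixel would ruin the condition number.

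\begin{theorem-non}[exposition of Theorems \ref{thm:main} and \ref{thm:sat}]
Draw $m$ pixels from a distribution $\mu$ supported inside $\Omega$. If $r/m$ exceeds a constant depending on $\mu$, then with high probability
\[
\cond(\bH_s)=\exp\Big(\big(2\max|U|+o(1)\big)(d!\,m)^{1/d}\Big),
\]
where $(\frac i\pi\partial\bar\partial U)^d=\mu$ in the interior of $\B$ and $U=0$ on $\partial\B$.
\end{theorem-non}
The full statements add three things.
\begin{enumerate}
\item Every ratio $m/r\to\alpha\in(0,1)$ is covered, with an obstacle problem in place of the Dirichlet problem.
\item The potential gives the exponential order of the variance at all selected pixels simultaneously.
\item When the pixels fill a ball, optimizing over $\mu$ gives the best rate of any selection rule.
\end{enumerate}

\subsection{Literature review}
\textbf{\emph{Stability with finitely many unknowns.}}
Alessandrini and Vessella \cite{AV} proved Lipschitz stability for conductivities with $m$ constant pieces. Rondi \cite{Ro} showed that the constant can grow at least like $\exp(cm^{1/(2d-1)})$; the mechanisms of such instability are studied in \cite{Ma,KRS}. Finitely many measurements are treated in \cite{Ha,AS,APSS}, and the linearized problem in \cite{AlS,Exh}. The selection of parameters is surveyed in \cite{HJLW}. We know of no earlier determination of the exponential constant for a random set of pixels, or of its dependence on $r$.

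\textbf{\emph{Vandermonde matrices.}}
Lower bounds for singular values are commonly obtained by multiplying functions that vanish on parts of the node set \cite{KN,Li}, and we do the same. The bounds in those works rest on separation or on coverings by hyperplanes. Random nodes on the circle are studied in \cite{TW}, where the Lagrange polynomials are explicit products. No such formula is available in several variables.

\textbf{\emph{Pluripotential theory.}}
Our main external input is the equidistribution of Fekete points, due to Berman, Boucksom and Witt Nystr\"om \cite{BBW}. Comparing random configurations with extremal ones through a submean inequality is an idea of Berman \cite{Be}, who used it for volume forms on complex manifolds. We adapt it to real grid points. The closest exact rate is the solution of Kolmogorov's width problem by Zakharyuta and Nivoche (see \cite{Ni}). It concerns optimal linear functionals rather than prescribed random ones, and the lower bound in Theorem~\ref{thm:opt} is a form of it.

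\subsection*{Organization of the paper}
Section~\ref{sec:main} states the results and derives the first two theorems from three lemmas. Section~\ref{sec:details} contains the remaining proofs, and Section~\ref{sec:example} gives explicit bounds in an example. The potentials are constructed in Appendix~\ref{app}.

\section{Main results}\label{sec:main}
We fix the model in Section~\ref{sec:form}, state the theorems in Section~\ref{sec:cond}, and assemble the proofs in Section~\ref{sec:ingr}.

\subsection{Problem formulation}\label{sec:form}
Let $\Omega$ be the open unit ball of $\R^d$, $d\ge2$, and let $\sigma_*=1$. Let $\{Y_a\}$ be a real basis of nonconstant spherical harmonics, orthonormal for the normalized surface measure. We regard $Y_a$ as a homogeneous harmonic polynomial of degree $|a|$. The sum in \eqref{eq:loss} runs over $|a|+|b|\le n+2$. The derivative of the $(a,b)$ datum in a direction $\phi$ is
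\[
\int_\Omega\phi\,\varphi_{ab}\,dx,\qquad \varphi_{ab}=\nabla Y_a\cdot\nabla Y_b .
\]

Fix a convex body $K\subset\overline\Omega$. The pixels are the $N$ cubes of a grid of mesh $h$ that lie in $K$, and the basis functions are their indicators divided by $h^d$. Write $A_hp(x)$ for the mean of $p$ over $x+[-h/2,h/2]^d$. For pixel centers $x,y$,
\[
\bH^N(x,y)=\sum_{|a|+|b|\le n+2}A_h\varphi_{ab}(x)\,A_h\varphi_{ab}(y).
\]
Let $\cP_n$ be the space of complex polynomials of degree at most $n$, and put $r=\dim\cP_n\sim n^d/d!$. When $nh$ is small, $r$ is the rank of $\bH^N$ (Section~\ref{sec:red}), that is, the number of independent linearized measurements.

Let $\mu$ be a probability measure on $K$ with density bounded above and below by positive constants. Let $\mu_h$ be the probability measure that gives each pixel center a mass proportional to the $\mu$-measure of its pixel. Draw $x_1,\dots,x_m$ independently from $\mu_h$, and set
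\[
X=\{x_1,\dots,x_m\},\qquad \bH_s=\big(\bH^N(x_i,x_j)\big)_{i,j\le m}.
\]
Uniform $\mu$ gives the sampling of \cite{JLNS}. The entry $(\bH_s^{-1})_{ii}$ is the variance of the linearized least-squares estimate of the $i$th parameter under unit white noise. We write $\bH_s^\infty$ for the same matrix with complete data, $n=\infty$.

Constants $C,c$ may depend on $d,K,\mu$. ``With high probability'' (w.h.p.) means with probability tending to one.

\subsection{Conditioning of the Hessian}\label{sec:cond}
Let $\cL$ be the class of plurisubharmonic (psh) functions $v$ on $\C^d$ with $v\le\log^+|z|+O(1)$. Let $\cL^+$ be the subclass on which $v-\log^+|z|$ is bounded. For locally bounded psh $v$, let $\MA(v)=(\frac i\pi\partial\bar\partial v)^d$ be the Bedford--Taylor measure. Its total mass is one if $v\in\cL^+$, and at most one if $v\in\cL$. See \cite{Kl,GZ} for background.

\begin{definition}
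\begin{enumerate}
\item The Lie norm and the Lie ball are
\[
|z|_*=\Big(|z|^2+\sqrt{|z|^4-|z\cdot z|^2}\Big)^{1/2},\qquad \B=\{z\in\C^d:|z|_*\le1\},
\]
where $z\cdot z=\sum z_j^2$. Thus $\B\cap\R^d=\overline\Omega$. We write $\|f\|=\sup_\B|f|$.
\item For $0<\alpha<1$, let $\mathcal S_\alpha$ consist of the locally bounded $v\in\cL$ with $v\le0$ on $\B$ and $\MA(v)\ge\alpha\mu$. The sampling potential is $u_\alpha=\sup_{v\in\mathcal S_\alpha}v$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:pot}
\begin{enumerate}
\item[(a)] The function $u_\alpha$ is continuous, belongs to $\cL^+$, and is negative in the interior of $\B$. We have $\MA(u_\alpha)=\alpha\mu+(1-\alpha)\nu$, where $\nu$ is a probability measure on $\B\cap\{u_\alpha=0\}$. The map $\alpha\mapsto u_\alpha$ is continuous for $\|\cdot\|$.
\item[(b)] Suppose $R=\max_K|x|<1$. There is a unique $U\in C(\B)$, psh in the interior, with $\MA(U)=\mu$ there and $U=0$ on $\partial\B$. Put
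\[
M=\max_K|U|,\qquad \alpha_*=\Big(\frac{\log(1/R)}{M}\Big)^d .
\]
Then $\alpha_*\le1$, and $u_\alpha=\alpha^{1/d}U$ on $\B$ for $\alpha<\alpha_*$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. We can now state the main result.

\begin{theorem}[exact rate]\label{thm:main}
Let $m\to\infty$, $m/r\to\alpha\in(0,1)$ and $mh\to0$. Then $\bH_s$ is invertible w.h.p., and in probability
\[
\max_{i\le m}\Big|\frac1{2n}\log(\bH_s^{-1})_{ii}+u_\alpha(x_i)\Big|\to0,
\qquad
\frac{\log\cond(\bH_s)}{m^{1/d}}\to\gamma(\alpha):=2\Big(\frac{d!}{\alpha}\Big)^{1/d}\max_K|u_\alpha| .
\]
\end{theorem}

\begin{theorem}[saturation]\label{thm:sat}
Suppose $K\subset\Omega$. Let $m\to\infty$, $mh\to0$ and $\limsup m/r<\alpha_*$, with $r=\infty$ allowed. Then w.h.p.\ $\bH_s\preceq\bH_s^\infty\preceq(1+o(1))\bH_s$, and in probability
\[
\max_{i\le m}\Big|\frac{\log(\bH_s^{-1})_{ii}}{2(d!\,m)^{1/d}}+U(x_i)\Big|\to0,
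\qquad
\frac{\log\cond(\bH_s)}{2(d!\,m)^{1/d}}\to M .
\]
\end{theorem}

For the last theorem, let $K\subset\Omega$ be a closed ball. Its relative extremal function $w_K$ is the largest nonpositive psh function on the interior of $\B$ that is at most $-1$ on $K$. It is continuous on $\B$, equals $-1$ on $K$ and $0$ on $\partial\B$, and $\MA(w_K)$ is carried by $K$ \cite{Kl}. The total mass of this measure is the capacity $\operatorname{cap}(K)$.

\begin{theorem}[optimal selection]\label{thm:opt}
Put $M_*=\operatorname{cap}(K)^{-1/d}$. Uniformly over all grids and all choices of $m$ pixels in $K$,
\[
\log\cond(\bH_s^\infty)\ge(2M_*-o(1))(d!\,m)^{1/d}.
\]
Moreover, $M_*$ is the infimum of $M$ over the admissible distributions $\mu$.
\end{theorem}

We add some comments.
\begin{itemize}
\item Theorem~\ref{thm:main} includes uniform sampling of the whole domain, $K=\overline\Omega$. In every case $0<\gamma(\alpha)<\infty$, so an arbitrarily small proportional surplus of measurements gives the order $m^{1/d}$.
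\item The rate $\gamma$ is nondecreasing, since $(\beta/\alpha)^{1/d}u_\alpha\in\mathcal S_\beta$ for $\beta<\alpha$. When $K\subset\Omega$ it is constant on $(0,\alpha_*)$.
\item For $d=2$, the condition $mh\to0$ reads $m^2=o(N)$. It is necessary, because otherwise some pixel is drawn twice with probability not tending to zero.
\end{itemize}

\subsection{Proof ingredients}\label{sec:ingr}
For a finite set $Z$, define
\[
D_n(x,Z)=\max\{|p(x)|:\ p\in\cP_n,\ \|p\|\le1,\ p|_Z=0\},
\]
and abbreviate $D_i=D_n(x_i,\{x_j:j\ne i\})$ for the sample points. The first lemma removes the PDE.

\begin{lemma}\label{lem:red}
If $n\ge2$ and $nh\le c$, then $\bH_s$ is invertible exactly when all $D_i$ are positive. In that case $n^{-C}\le D_i^2\,(\bH_s^{-1})_{ii}\le n^C$. Also $1\le\lambda_{\max}(\bH_s)\le mn^C$.
\end{lemma}

We use the following published results.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
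\item[(a)] \emph{(Fekete points \cite{BBW}.)} Let $u\in\cL^+$ be continuous, with $\MA(u)$ carried by $\B$. By the domination principle, $u$ is the extremal function of $\B$ with weight $u$. Let $z_1,\dots,z_r\in\B$ maximize $|\det(p_i(z_j))|e^{-n\sum u(z_j)}$, where $(p_i)$ is a basis of $\cP_n$. Then $\frac1r\sum\delta_{z_j}\to\MA(u)$ weakly. By maximality, the Lagrange polynomials of these points satisfy $|\ell_j|\le e^{n(u-u(z_j))}$ on $\B$.
\item[(b)] \emph{(Weighted Siciak--Zakharyuta theorem \cite{Bl}.)} Let $u$ be as in (a) and let $\eps>0$. For all large $n$ and every $x\in\B$ there is $f\in\cP_n$ with $|f|\le e^{nu}$ on $\B$ and $|f(x)|\ge e^{n(u(x)-\eps)}$.
\item[(c)] \emph{(Remez inequality \cite{BG}.)} Let $Q\subset\R^d$ be a convex body, and let $S\subset Q$ have volume $\lambda|Q|>0$. Then $\sup_Q|p|\le\theta(\lambda)^q\sup_S|p|$ for $p\in\cP_q$, where $\theta(\lambda)\le4d/\lambda$ and $\theta(\lambda)\to1$ as $\lambda\to1$.
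\item[(d)] \emph{(Tube volumes \cite{Wo}.)} Let $P\ne0$ be a real polynomial of degree at most $q$. The points of $\Omega$ within distance $h$ of $\{P=0\}$ form a set of volume at most $Cqh$.
\end{enumerate}
\end{proposition}

The uniformity in (b) follows from the pointwise statement by compactness and by taking powers. By (d), the pixels that meet $\{P=0\}$ have total volume $O(qh)$. A layer of width $O(h)$ around the boundary of a convex subset of $K$ has volume $O(h)$. Hence, for $q\ge1$ and convex $Q\subset K$,
\begin{equation}\label{eq:grid}
\big|\mu_h(Q\cap\{P>0\})-\mu(Q\cap\{P>0\})\big|\le Cqh .
\end{equation}
The Bernstein--Walsh inequality gives $\|p\|\le C^q\sup_K|p|$ for $p\in\cP_q$. With (c) and \eqref{eq:grid}, this yields
\begin{equation}\label{eq:small}
\mu_h\{|p|\le t^q\}\le C(t+qh)\qquad(p\in\cP_q,\ \|p\|=1,\ t>0).
\end{equation}

The next two lemmas are the core of the argument. One treats most of the sample, and the other treats whatever is left. We call polynomials $(g_y)_{y\in Z}$ a \emph{Lagrange family} for $Z$ if $g_y(y')=\delta_{yy'}$ on $Z$.

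\begin{lemma}\label{lem:most}
Under the assumptions of Theorem~\ref{thm:main}, let $u=u_\alpha$ and $0<\eps<1$. W.h.p.\ there is a set $Z\subset\B$ such that
\begin{enumerate}
\item[(i)] $|Z|\ge(1-\eps)r$, $|X\setminus Z|\le\eps r$, and $u\ge-\eps$ on $Z\setminus X$;
\item[(ii)] $Z$ has a Lagrange family in $\cP_n$ with $|g_y|\le e^{n(u-u(y)+\eps)}$ on $\B$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rest}
Let $m\to\infty$ and $mh\to0$. For every $\eta>0$ there is $\delta>0$ such that the following holds w.h.p. The $x_i$ are distinct, and for every $J\subset X$ with $|J|\le\delta m$ and every $x\in X\setminus J$ there is a polynomial $p$ with
\[
\deg p\le\eta m^{1/d},\qquad\|p\|\le1,\qquad p|_J=0,\qquad|p(x)|\ge e^{-\eta m^{1/d}} .
\]
\end{lemma}

We also record an elementary identity. Given a Lagrange family for $Z$, the decomposition
\begin{equation}\label{eq:split}
f=\Big(f-\sum_{y\in Z}f(y)g_y\Big)+\sum_{y\in Z}f(y)g_y
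\end{equation}
has $|Z|+1$ terms, each vanishing at all but at most one point of $Z$. At any given point $x$, one of these terms has modulus at least $|f(x)|/(|Z|+1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove that
\begin{equation}\label{eq:goal}
\max_i\big|n^{-1}\log D_i-u_\alpha(x_i)\big|\to0\quad\text{in probability}.
\end{equation}
Lemma~\ref{lem:red} then gives invertibility and the first limit. The second follows because $\lambda_{\min}(\bH_s)^{-1}$ is within a factor $m$ of $\max_i(\bH_s^{-1})_{ii}$, the sample becomes dense in $K$, and $n\sim(d!\,m/\alpha)^{1/d}$.

\emph{Step 1: lower bound at every sample point.}
Fix $\eta>0$ so small that $\alpha'=\alpha(1-\eta)^{-d}<1$. Put $n'=\lfloor(1-\eta)n\rfloor$ and $u'=u_{\alpha'}$. Take $\delta$ from Lemma~\ref{lem:rest}, and apply Lemma~\ref{lem:most} in degree $n'$ with $\eps<\min(\eta,\alpha\delta/2)$.

Given $i$, choose $f\in\cP_{n'}$ with $|f|\le e^{n'u'}$ on $\B$ and $|f(x_i)|\ge e^{n'(u'(x_i)-\eps)}$. Since $u'\le0$ on $\B$, we have $\|f(y)g_y\|\le e^{\eps n}$. Thus one term $f_1$ of \eqref{eq:split} satisfies
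\[
\|f_1\|\le(r+1)e^{\eps n},\qquad|f_1(x_i)|\ge e^{n(u'(x_i)-\eps)}/(r+1).
\]
The set $J$ of other sample points where $f_1\ne0$ has at most $\eps r+1\le\delta m$ elements. Multiply $f_1$ by the polynomial of Lemma~\ref{lem:rest}. For large $n$ we have $m^{1/d}\le n$, so the product lies in $\cP_n$. Therefore w.h.p.
\[
n^{-1}\log D_i\ge u_{\alpha'}(x_i)-3\eta-o(1)\quad\text{for all }i .
\]
As $\eta\to0$, $u_{\alpha'}\to u_\alpha$ uniformly on $\B$.

\emph{Step 2: upper bound at a new point.}
Add an independent point $x_{m+1}$ with law $\mu_h$. Fix $0<\beta<\alpha$ and $\eta>0$. Call $i\le m+1$ \emph{bad} if some $p_i\in\cP_n$ with $\|p_i\|\le1$ vanishes at all $x_j$, $j\ne i$, and satisfies $|p_i(x_i)|>e^{n(u_\beta(x_i)+\eta)}$.

Apply Lemma~\ref{lem:most} to the first $m'=\lfloor\beta r\rfloor$ points, with $\eps<\eta/3$, and put $\Pi p=\sum_{y\in Z}p(y)g_y$. If $i>m'$ is bad, only nodes with $u_\beta(y)\ge-\eps$ contribute to $\Pi p_i$. Hence $|\Pi p_i|\le re^{n(u_\beta+2\eps)}$ on $\B$. It follows that the matrix
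\[
\Big((p_i-\Pi p_i)(x_j)\,e^{-nu_\beta(x_j)}\Big)_{i,j>m'\text{ bad}}
\]
is strictly diagonally dominant for large $n$. The polynomials $p_i-\Pi p_i$ are thus linearly independent. They all vanish on $Z$, so there are at most $r-|Z|\le\eps r$ of them.

By exchangeability, $m+1$ is bad with probability at most $\eps/(\alpha-\beta)+o(1)$. Here $\eps$ is arbitrarily small, and $\beta$ may be taken close to $\alpha$. Markov's inequality now gives, for every $\eta>0$,
\begin{equation}\label{eq:fresh}
\mu_h\big\{x:D_n(x,X)>e^{n(u_\alpha(x)+\eta)}\big\}\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: upper bound at every sample point.}
Cover $K$ by finitely many convex bodies $Q\subset K$ on which $u_\alpha$ oscillates by at most $\eta$. Let $p\in\cP_n$ satisfy $\|p\|\le1$ and $p|_X=0$. The set $Q\cap\{|p|>e^{n(\max_Qu_\alpha+\eta)}\}$ lies in the set in \eqref{eq:fresh}. By \eqref{eq:grid} and the lower bound on the density, its volume tends to zero in probability, uniformly in $p$. Proposition~\ref{prop:tools}(c) then shows that w.h.p.
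\[
D_n(x,X)\le e^{n(u_\alpha(x)+3\eta)}\quad\text{for all }x\in K .
\]
Divide the indices into a fixed number $k\ge2$ of nearly equal blocks, and apply this bound to the $k$ samples obtained by deleting one block. Deleting nodes can only increase $D_n$. So w.h.p.\ $n^{-1}\log D_i\le u_{\alpha(1-1/k)}(x_i)+3\eta$ for all $i$. Taking $k$ large and $\eta$ small completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Choose $\alpha$ with $\limsup m/r<\alpha<\alpha_*$. Let $n_0$ be the largest integer with $\dim\cP_{n_0}\le m/\alpha$, and let $\bH_s^0$ be the matrix for that degree. Then $\bH_s^0\preceq\bH_s\preceq\bH_s^\infty$ for large $m$.

The polynomial $\varphi_{ab}$ is homogeneous of degree $s=|a|+|b|-2$ and is bounded by $(s+2)^C$ on the unit sphere. There are at most $(s+2)^C$ pairs of each degree, so
\begin{equation}\label{eq:tail}
\operatorname{Tr}(\bH_s^\infty-\bH_s^0)\le m\sum_{s>n_0}(s+2)^CR^{2s}=R^{2n_0}e^{o(n_0)} .
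\end{equation}
Theorem~\ref{thm:main} and Proposition~\ref{prop:pot}(b) give $\lambda_{\min}(\bH_s^0)=\exp(-2n_0(\alpha^{1/d}M+o(1)))$ w.h.p. Since $\alpha^{1/d}M<\log(1/R)$, we obtain $\bH_s^\infty\preceq(1+o(1))\bH_s^0$. Both limits now follow from those for $\bH_s^0$, because $n_0\alpha^{1/d}\sim(d!\,m)^{1/d}$.
\end{proof}

\section{Details of the proofs}\label{sec:details}
We prove the three lemmas in turn, and then Theorem~\ref{thm:opt}. Twice we use the maximal-volume selection familiar from rank-revealing factorizations \cite{GE}:
\begin{quote}
(V) Given finitely many vectors $v_i$ in a Hilbert space and $\tau>0$, there is an index set $I$ with two properties. Each $v_i$ with $i\in I$ is at distance at least $\tau$ from the span of the other selected vectors. Every $v_i$ is within $\tau$ of the span of the selected vectors.
\end{quote}
To see this, maximize $\tau^{-|I|}$ times the volume spanned by $(v_i)_{i\in I}$, giving the empty set volume one.

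\subsection{Reduction to polynomials, Lemma~\ref{lem:red}}\label{sec:red}
\begin{proof}[Proof of Lemma~\ref{lem:red}]
The Shilov boundary of $\B$ is $\{e^{it}\omega:t\in\R,\ \omega\in S^{d-1}\}$ \cite{Hua}. A homogeneous polynomial therefore has the same maximum modulus on $\B$ as on $S^{d-1}$. In particular,
\begin{equation}\label{eq:synth}
\Big\|\sum_{|a|+|b|\le n+2}c_{ab}\varphi_{ab}\Big\|\le n^C|c|_2 .
\end{equation}
We claim conversely that every $p\in\cP_n$ is such a sum with $|c|_2\le n^C\|p\|$.

By Cauchy's formula, the homogeneous parts of $p$ have norm at most $\|p\|$. The part of degree $s$ is a sum of terms $|x|^{2t}Y$, where $Y$ is harmonic and homogeneous of degree $l=s-2t$. These terms are orthogonal on the sphere, so $\|Y\|_{L^2(S^{d-1})}\le\|p\|$. It suffices to represent one such term.

Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$, and let $G_j(x\cdot y)$ be its reproducing kernel. The Gegenbauer polynomial $G_j$ has leading coefficient $\kappa_j=2^j(d/2)_j/j!$. Put $k=t+1$. The operator on $L^2(S^{d-1})$ with kernel $G_{k+l}G_k$ acts on harmonics of degree $l$ as multiplication by
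\[
\lambda=\frac1{N_l}\int G_{k+l}G_kG_l=\frac{N_{k+l}}{N_l}\,\frac{\kappa_k\kappa_l}{\kappa_{k+l}}\ge1 .
\]
The second equality comes from expanding $G_kG_l$ in the $G_j$. The inequality holds because $N_j$ is nondecreasing and $\kappa_{j+1}/\kappa_j$ is nonincreasing.

For $|a|=k+l$ and $|b|=k$, set $c_{ab}=\lambda^{-1}\langle Y,Y_aY_b\rangle$. Then $|c|_2^2=\|Y\|_{L^2}^2/\lambda$, and $\sum c_{ab}Y_aY_b=Y$ on the sphere. By homogeneity this sum equals $|x|^{2k}Y$ everywhere. Applying the Laplacian gives
\[
\sum c_{ab}\varphi_{ab}=k(2k+2l+d-2)\,|x|^{2t}Y .
\]
Since $|a|+|b|=s+2$, the claim follows.

Next, $|p(z)|\le\max(1,|z|_*)^n\|p\|$ for $p\in\cP_n$. Cauchy's estimate then gives $\|A_hp-p\|\le Cnh\|p\|\le\frac12\|p\|$. So $A_h$ is an automorphism of $\cP_n$ that changes norms by at most a factor of two. For small $nh$ the pixel centers contain a product grid with $n+1$ points per side, which shows that $\bH^N$ has rank $r$.

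The matrix $\bH_s$ is the Gram matrix of the vectors $(A_h\varphi_{ab}(x_i))_{a,b}$. The distance of the $i$th vector from the span of the others is
\[
\max\Big\{|A_hp(x_i)|:\ p=\sum c_{ab}\varphi_{ab},\ |c|_2\le1,\ A_hp(x_j)=0\text{ for }j\ne i\Big\}.
\]
By what we have shown, this is within a factor $n^C$ of $D_i$. It equals $(\bH_s^{-1})_{ii}^{-1/2}$ when $\bH_s$ is invertible. Finally, the diagonal entries of $\bH_s$ lie in $[1,n^C]$, by \eqref{eq:synth} and because $\varphi_{aa}=d$ for $|a|=1$.
\end{proof}

\subsection{Interpolation at most sample points, Lemma~\ref{lem:most}}
\begin{proof}[Proof of Lemma~\ref{lem:most}]
Let $z_1,\dots,z_r$ be Fekete points for $u$. Their empirical measures tend to $\alpha\mu+(1-\alpha)\nu$. We may number them so that the empirical measure of the first $m$ tends to $\mu$ and that of the others tends to $\nu$. Indeed, it suffices to divide the points proportionally within the cells of a slowly refining partition whose cell boundaries have measure zero. Only $o(r)$ of the points $z_{m+1},\dots,z_r$ then have $u<-\eps$.

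Put $b(z)=(e^{nu(z_j)}\ell_j(z))_{j\le r}$, so that $|b|\le\sqrt r\,e^{nu}$ on $\B$. For $w=(w_1,\dots,w_m)\in(\C^d)^m$, set $w_i=z_i$ for $i>m$, and let $B$ be the $r\times r$ matrix with rows $b(w_i)$. With $T=\|u\|+1$, define
\[
F(w)=\frac1{2n}\log\det\big(BB^*+e^{-2Tn}I\big).
\]
This function is symmetric in $w_1,\dots,w_m$, and $F(z_1,\dots,z_m)\ge\sum_{i\le r}u(z_i)$. By the Cauchy--Binet formula, the determinant is a sum of squared moduli of polynomials of degree at most $n$ in each $w_i$. Hence $F$ is psh and lies in $\cL$ in each variable. We claim that
\begin{equation}\label{eq:mean}
\E F(x_1,\dots,x_m)\ge F(z_1,\dots,z_m)-o(r).
\end{equation}

\begin{enumerate}
\item \emph{Removing the grid.} As a function of $w_i\in K$, the determinant is a real polynomial of degree at most $2n$. Up to a constant factor, it is the squared distance of $(b(w_i),e^{-Tn}e_i)$ from the span of the other such vectors, and this lies in $[e^{-2Tn},r+1]$. So $F$ oscillates by at most $T+1$ in this variable for large $n$. Integrate \eqref{eq:grid} over the level sets of $F$, one variable at a time. Replacing $\mu_h$ by $\mu$ then changes $\E F$ by $O(mnh)=o(r)$.

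\item \emph{Smoothing in complex directions.} Let $v$ be subharmonic on $\C$ with $v\le\log^+|t|+O(1)$. Up to a constant,
\[
v(t)=\int\log\frac{|t-\zeta|}{\max(1,|\zeta|)}\,d\rho(\zeta),
\]
where $\rho\ge0$ has mass at most one. The mean of $\log|\cdot|$ over the disc of radius $\delta$ centered at $t$ is $\delta^{-1}$-Lipschitz in $t$. It exceeds $\log|t|$ by an amount between $0$ and $\log^+(\delta/|t|)$. The disc mean $v_\delta$ of $v$ is therefore $\delta^{-1}$-Lipschitz, and
\[
v_\delta\ge v,\qquad\int_\R(v_\delta-v)\,dt\le2\delta .
\]
Let $F_\delta$ be obtained by averaging $F$ in this way in all $dm$ scalar coordinates. Smoothing one coordinate at a time, and using that $\mu$ has bounded density and support, we get $\int(F_\delta-F)\,d\mu^{\otimes m}\le Cm\delta$.

\item \emph{Moving to the Fekete points.} The function $F_\delta\ge F$ is symmetric and is $\delta^{-1}$-Lipschitz in each scalar coordinate. Thus
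\[
F_\delta(w)\ge F(z_1,\dots,z_m)-C\delta^{-1}m\,W_1\Big(\frac1m\sum_{i\le m}\delta_{w_i},\frac1m\sum_{i\le m}\delta_{z_i}\Big),
\]
where $W_1$ is the Wasserstein distance. Its mean under $\mu^{\otimes m}$ tends to zero. Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:mean}.
\end{enumerate}

Now take $w_i=x_i$ for $i\le m$. Let $G$ be the Gram matrix of the vectors $v_i=e^{-nu(w_i)}b(w_i)$, $i\le r$. Since $T+u\ge1$ on $\B$,
\[
\frac1{2n}\log\det(G+e^{-2n}I)\ge F(w)-\sum_{i\le r}u(w_i).
\]
By \eqref{eq:mean} and the continuity of $u$, the right side has expectation at least $-o(r)$.

Apply (V) to the $v_i$ with $\tau=e^{-\eps n/2}$, and let $k$ be the number of unselected indices. Then $G$ has at least $k$ eigenvalues not exceeding $re^{-\eps n}$, and none exceeding $r^2$. Hence
\[
\frac1{2n}\log\det(G+e^{-2n}I)\le\frac{r\log(2r^2)}{2n}-\frac{\eps k}2 .
\]
It follows that $\E k=o(r)$.

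The selected vectors have a dual system $(c_i)$ with $|c_i|\le e^{\eps n/2}$. The polynomials $e^{-nu(w_i)}\langle b(\cdot),c_i\rangle$ form a Lagrange family for the selected points, and they satisfy (ii) for large $n$. Discard the $o(r)$ indices $i>m$ with $u(z_i)<-\eps$, and let $Z$ consist of the remaining selected points. Then (i) holds w.h.p.
\end{proof}

\subsection{Exceptional points, Lemma~\ref{lem:rest}}
\begin{proof}[Proof of Lemma~\ref{lem:rest}]
The probability that two sample points are within $m^{-2}$ of each other is at most $Cm^2(h+m^{-2})^d\to0$. Assume that this does not happen.

\begin{enumerate}
\item \emph{A uniform count.} For $1\le j\le m$, put $q_j=\lceil dj^{1/d}\rceil$ and $\tau_j=(j/m)^{q_j}$. Then $j<\dim\cP_{q_j}\le Cj$. For each index set $I$ of size $j$, choose $p_I\in\cP_{q_j}$ with $\|p_I\|=1$ that vanishes at $(x_i)_{i\in I}$ and depends only on those points. By \eqref{eq:small} and $mh\le1$,
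\[
\mu_h\{|p_I|\le\tau_j\}\le Cj/m .
\]
Given $(x_i)_{i\in I}$, the number of other sample points in this set is binomial with mean at most $Cj$. It exceeds $t$ with probability at most $e^{C'j-t}$. There are at most $(em/j)^j$ sets $I$, and $\sum_{j\le m}(em/j)^{-j}\to0$. So for a large constant $C_1\ge1$, w.h.p.
\begin{equation}\label{eq:count}
\#\{i:|p_I(x_i)|\le\tau_j\}\le k(j):=C_1j\log(em/j)\quad\text{for all $j$ and all $|I|=j$}.
\end{equation}
The rest of the proof is deterministic.

\item \emph{Removing $j$ points.} Let $J\subset X$ with $|J|>k(j)$. Give $\cP_{q_j}$ a Hilbert norm with $|p|_H\le\|p\|\le Cj|p|_H$, for instance by means of an Auerbach basis. Apply (V) with threshold $\tau_j$ to the evaluation functionals at the points of $J$. The selected set has a Lagrange family with $\|g_y\|\le Cj/\tau_j$. Moreover, any $p\in\cP_{q_j}$ that vanishes on the selected set satisfies $|p|\le\tau_j\|p\|$ on $J$.

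More than $j$ points must be selected. Otherwise their indices lie in a set $I$ of size $j$, and $p_I$ violates \eqref{eq:count}. Keep $j+1$ selected points and apply \eqref{eq:split} to $f=1$. After normalization we obtain $p\in\cP_{q_j}$ that vanishes at $j$ or more points of $J$, with
\[
\|p\|=1,\qquad|p(x)|\ge c\,j^{-3}\tau_j\ge\exp\big(-Cj^{1/d}\log(em/j)\big).
\]

\item \emph{Iteration.} Let $\delta<1/2$ and $|J|\le\delta m$. Let $2^S$ be the least power of two that is at least $\delta m$, so that $|J|\le k(2^S)$. For $s=S-1,\dots,0$, repeat the previous step with $j=2^s$, each time deleting the annihilated points, until at most $k(2^s)$ points remain. Stage $s$ takes at most $k(2^{s+1})/2^s\le C\log(em/2^s)$ repetitions. For the product $p$ of all these factors, both $\deg p$ and $-\log|p(x)|$ are at most
\[
C\sum_{s<S}2^{s/d}\log^2(em/2^s)\le C\delta^{1/d}\log^2(e/\delta)\,m^{1/d}.
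\]
At most $C_1\log(em)$ points remain. Each is annihilated by an affine factor of norm one whose modulus at $x$ is at least $cm^{-2}$. This adds $O(\log^2m)$ to the bound.
\end{enumerate}
A sufficiently small $\delta$ gives the lemma.
\end{proof}

\subsection{Optimal selection, Theorem~\ref{thm:opt}}
We need the extremal function $V_K=\sup\{v\in\cL:v\le0\text{ on }K\}$ of a real ball. For the unit ball it is given by Lundin's formula (see \cite{Kl,BT86}):
\begin{equation}\label{eq:lundin}
V(z)=\tfrac12\operatorname{arcosh}\big(|z|^2+|z\cdot z-1|\big),\qquad\MA(V)=c_d(1-|x|^2)^{-1/2}\,dx\ \text{ on }\Omega .
\end{equation}
Other balls are obtained by translation and scaling. We also use the standard inequality \cite{GZ}
\begin{equation}\label{eq:max}
\MA(\max(v,w))\ge1_{\{v\ge w\}}\MA(v)+1_{\{v<w\}}\MA(w)
\end{equation}
for locally bounded psh functions. In particular, if $v\le w$, then $\MA(v)\le\MA(w)$ on $\{v=w\}$.

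\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Fix $0<\beta<\alpha<1$ with $\alpha^{1/d}M_*<\log(1/R)$. By its definition, $w_K\ge\log|z|_*/\log(1/R)$. Therefore
\[
u=\beta^{1/d}M_*w_K\ \text{ on }\B,\qquad u=\log|z|_*\ \text{ off }\B
\]
defines a continuous function in $\cL^+$. The measure $\MA(u)$ has mass $\beta$ on $K$, and its remaining mass lies on $\partial\B$.

Choose $n$ so that $m/r\to\alpha$, and fix $\eps>0$. By Proposition~\ref{prop:tools}(a), for large $m$ fewer than $m$ Fekete points have $u(z_j)\le-\eps$. Given any $m$ pixels, there is thus a unit vector $c\in\C^m$ with $\sum_ic_iA_h\ell_j(x_i)=0$ for all these $j$. The other $\ell_j$ are bounded on $K$ by $e^{-n(\beta^{1/d}M_*-\eps)}$. Expanding $p\in\cP_n$ in the Lagrange basis gives
\[
\Big|\sum_ic_iA_hp(x_i)\Big|\le\sqrt m\,r\,e^{-n(\beta^{1/d}M_*-\eps)}\|p\| .
\]
Apply this to the $\varphi_{ab}$ of degree at most $n$, and bound the others as in \eqref{eq:tail}. We find that $\lambda_{\min}(\bH_s^\infty)\le e^{-2n(\beta^{1/d}M_*-\eps-o(1))}$, while $\lambda_{\max}(\bH_s^\infty)\ge1$. Letting $\beta\to\alpha$ and $\eps\to0$ proves the first assertion. With Theorem~\ref{thm:sat}, it also shows that $M\ge M_*$ for every $\mu$.

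For the converse, the definition of $w_K$ gives $V_K/\|V_K\|\le1+w_K$. The definition of $V_K$, applied to $u+\beta^{1/d}M_*$, gives $1+w_K\le CV_K$. All these functions vanish on $K$, so by \eqref{eq:max} the measures $\MA(w_K)$ and $\MA(V_K)$ are comparable. By \eqref{eq:lundin}, the probability measure $\MA(M_*w_K)$ therefore has a density $f$ that is bounded below on $K$.

Let $\mu$ have density $\min(f,t)/a_t$, where $a_t=\int_K\min(f,t)\to1$ as $t\to\infty$. This distribution is admissible. The comparison principle gives $U\ge a_t^{-1/d}M_*w_K$, so $M\le a_t^{-1/d}M_*$.
\end{proof}

\section{An explicit example}\label{sec:example}
Let $\mu$ be uniform on $K=\{|x|\le R\}$, with $R<1$. The inequality $\alpha_*\le1$ says that $M\ge\log(1/R)$. Let $\psi\in\cL^+$ be a continuous function whose Monge--Amp\`ere measure is uniform on $\overline\Omega$ (see Appendix~\ref{app}). The comparison principle gives $U(z)\ge\psi(z/R)-\max_\B\psi(\cdot/R)$. Consequently
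\[
\log(1/R)\le M\le\log(1/R)+C_d,
\]
with $C_d$ depending only on $d$. In particular $\alpha_*\to1$ as $R\to0$. For a small central region, slightly more than one measurement per unknown is already as good as complete data.

For $d=2$, \eqref{eq:lundin} gives $\MA(V_K)\ge\frac12\mu$ and $\|V_K\|=\arsinh(1/R)$. Comparing $U$ with $\sqrt2\,(V_K-\|V_K\|)$ yields
\[
M\le\sqrt2\,\arsinh(1/R).
\]
For $R=1/2$ this gives $\alpha_*>1/9$. So nine independent measurements per pixel reproduce every eigenvalue of $\bH_s^\infty$ up to a factor $1+o(1)$. The condition number is then $e^{(\gamma+o(1))\sqrt m}$, with $1.96<\gamma<5.78$.

\section{Conclusions}
With boundary data, a randomly subsampled Hessian degenerates at a deterministic exponential rate. A Monge--Amp\`ere potential gives this rate, its distribution over the pixels, and its dependence on the number of measurements.

Our results concern the Hessian at a constant conductivity in a ball. Variable backgrounds and the endpoint $m/r\to1$ are not covered. The ratio $\alpha_*$ is sufficient for saturation, but we do not claim that it is the largest such ratio. Likewise, the condition $mh\to0$ is shown to be necessary only for $d=2$.

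\appendix
\section{Construction of the potentials}\label{app}
Besides \eqref{eq:max} and the comparison and convergence theorems of Bedford and Taylor, we use four results. Let $\mathcal M$ be the set of measures $\MA(v)$, $v\in\cL^+$, for which $v-\frac12\log(1+|z|^2)$ extends to a H\"older continuous function on $\mathbb P^d$.
\begin{enumerate}
\item[(A1)] $\mathcal M$ contains every compactly supported probability measure on $\R^d$ with bounded density \cite{Vu}. It is convex, and it contains every probability measure with bounded density with respect to one of its members \cite{DD}.
\item[(A2)] Two functions in $\cL^+$ with the same Monge--Amp\`ere measure differ by a constant \cite{BT89}.
\item[(A3)] On a ball, the Dirichlet problem for $\MA$ with continuous boundary data has a bounded psh solution whenever it has a bounded subsolution with those boundary values \cite{Ko}.
\item[(A4)] Suppose $\mu$ charges no pluripolar set. If locally bounded psh functions satisfy $\MA(v)\ge a^d\mu$ and $\MA(w)\ge b^d\mu$ with $a,b\ge0$, then $\MA(v+w)\ge(a+b)^d\mu$ \cite{Di}.
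\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:pot}]
(a) By (A1) there is a continuous $\psi\in\cL^+$ with $\MA(\psi)=\mu$ and $\max_\B\psi=0$. Thus $\psi\in\mathcal S_\alpha$, and $\mu$ charges no pluripolar set. Every member of $\mathcal S_\alpha$ is at most $V_\B=\log^+|z|_*$, and by \eqref{eq:max} the class is closed under maxima. By Choquet's lemma and the continuity of $\MA$ along increasing sequences, the upper regularization of $u=u_\alpha$ belongs to $\mathcal S_\alpha$. So $u\in\mathcal S_\alpha$ and $\psi\le u\le V_\B$. As $\MA(u)\ne0$ in the interior of $\B$, the maximum principle gives $u<0$ there.

Let $O$ be an open ball whose closure lies in $\{u<0\}$ or is disjoint from $\B$. Take continuous $g_j\downarrow u$ on $\partial O$, and solve $\MA(v_j)=\alpha\mu$ in $O$ with boundary values $g_j$. Here (A3) applies: a subsolution is $\psi$ plus the maximal psh function with boundary values $g_j-\psi$. By comparison, the $v_j$ decrease to a function $v\ge u$, with $\MA(v)=\alpha\mu$ and upper boundary limits at most $u$. Replace $u$ by $v$ in $O$. The result is psh and nonpositive on $\B$, and it lies in $\mathcal S_\alpha$ because $\mu(\partial O)=0$. Hence $u=v$ in $O$. The positive measure $\MA(u)-\alpha\mu$, of mass $1-\alpha$, is therefore carried by $\B\cap\{u=0\}$.

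On that set $u=V_\B$, so \eqref{eq:max} gives $\MA(u)\le\mu+\MA(V_\B)$. The function $V_\B-\frac12\log(1+|z|^2)$ is Lipschitz on $\mathbb P^d$. By (A1), $\MA(u)\in\mathcal M$, and by (A2), $u$ is continuous.

Let $\beta<\alpha$, and define $t$ by $(1-t)\beta^{1/d}+t=\alpha^{1/d}$. By (A4), $(1-t)u_\beta+t\psi\in\mathcal S_\alpha$. So $0\le u_\beta-u_\alpha\le t\|\psi\|$ on $\B$, which proves continuity in $\alpha\in(0,1)$.

(b) Since $\beta^{1/d}\psi\in\mathcal S_\beta$, for small $\beta$ we have $u_\beta\ge\log R\ge\log|z|_*$ on $K$. By \eqref{eq:max}, $\max(u_\beta,\log|z|_*)\in\mathcal S_\beta$, and so $u_\beta=0$ on $\partial\B$. By (a), $U=\beta^{-1/d}u_\beta$ solves the Dirichlet problem. The comparison principle gives uniqueness, and also $u_\alpha\le\alpha^{1/d}U$ on $\B$ for all $\alpha\in(0,1)$.

For $0<\alpha\le\alpha_*$, let $v=\max(\alpha^{1/d}U,\log|z|_*)$ on $\B$ and $v=\log|z|_*$ elsewhere. Then $v\in\cL^+$ and $v\le0$ on $\B$. Since $\alpha^{1/d}U\ge\log|z|_*$ on $K$, \eqref{eq:max} gives $\MA(v)\ge\alpha\mu$. Comparing total masses shows that $\alpha_*\le1$. For $\alpha<\alpha_*$ we conclude that $u_\alpha\ge v\ge\alpha^{1/d}U$ on $\B$.
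\end{proof}

\begin{thebibliography}{99}\small
\bibitem{APSS} G.~S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
\bibitem{AS} G.~S. Alberti, M. Santacesaria. Infinite-dimensional inverse problems with finite measurements. \emph{Arch. Ration. Mech. Anal.} 243, 2022.
\bibitem{AV} G. Alessandrini, S. Vessella. Lipschitz stability for the inverse conductivity problem. \emph{Adv. Appl. Math.} 35, 2005.
\bibitem{AlS} A. Allers, F. Santosa. Stability and resolution analysis of a linearized problem in electrical impedance tomography. \emph{Inverse Problems} 7, 1991.
\bibitem{BT86} E. Bedford, B.~A. Taylor. The complex equilibrium measure of a symmetric convex set in $\R^n$. \emph{Trans. Amer. Math. Soc.} 294, 1986.
\bibitem{BT89} E. Bedford, B.~A. Taylor. Uniqueness for the complex Monge--Amp\`ere equation for functions of logarithmic growth. \emph{Indiana Univ. Math. J.} 38, 1989.
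\bibitem{Be} R.~J. Berman. Large deviations for Gibbs measures with singular Hamiltonians and emergence of K\"ahler--Einstein metrics. \emph{Comm. Math. Phys.} 354, 2017.
\bibitem{BBW} R. Berman, S. Boucksom, D. Witt Nystr\"om. Fekete points and convergence towards equilibrium measures on complex manifolds. \emph{Acta Math.} 207, 2011.
\bibitem{Bl} T. Bloom. Appendix B in E.~B. Saff, V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{BG} Yu.~A. Brudnyi, M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{DD} J.-P. Demailly, S. Dinew, V. Guedj, H.~H. Pham, S. Ko{\l}odziej, A. Zeriahi. H\"older continuous solutions to Monge--Amp\`ere equations. \emph{J. Eur. Math. Soc.} 16, 2014.
\bibitem{Di} S. Dinew. An inequality for mixed Monge--Amp\`ere measures. \emph{Math. Z.} 262, 2009.
\bibitem{GE} M. Gu, S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17, 1996.
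\bibitem{GZ} V. Guedj, A. Zeriahi. \emph{Degenerate Complex Monge--Amp\`ere Equations}. EMS, 2017.
\bibitem{Ha} B. Harrach. Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes. \emph{Inverse Problems} 35, 2019.
\bibitem{HJLW} K. Hellmuth, R. Jin, Q. Li, S.~J. Wright. Data selection: at the interface of PDE-based inverse problem and randomized linear algebra. arXiv:2510.01567.
\bibitem{Hua} L.~K. Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. AMS, 1963.
\bibitem{JLNS} R. Jin, Q. Li, A. Nair, S. Stechmann. Unique reconstruction for discretized inverse problems: a random sketching approach via subsampling. arXiv:2403.05935.
\bibitem{Kl} M. Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.
\bibitem{KRS} H. Koch, A. R\"uland, M. Salo. On instability mechanisms for inverse problems. \emph{Ars Inven. Anal.}, 2021.
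\bibitem{Ko} S. Ko{\l}odziej. The range of the complex Monge--Amp\`ere operator II. \emph{Indiana Univ. Math. J.} 44, 1995.
\bibitem{KN} S. Kunis, D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. arXiv:1907.07119.
\bibitem{Li} W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313.
\bibitem{Ma} N. Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17, 2001.
\bibitem{Ni} S. Nivoche. Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the $\epsilon$-entropy. \emph{Invent. Math.} 158, 2004.
\bibitem{Ro} L. Rondi. A remark on a paper by Alessandrini and Vessella. \emph{Adv. Appl. Math.} 36, 2006.
\bibitem{Exh} \emph{Sharp exhaustive Lipschitz stability for a linearized Calder\'on problem}. arXiv:2612.07951.
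\bibitem{TW} G.~H. Tucci, P.~A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184.
\bibitem{Vu} D.-V. Vu. Complex Monge--Amp\`ere equation for measures supported on real submanifolds. \emph{Math. Ann.} 372, 2018.
\bibitem{Wo} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.} 159, 1993.
\end{thebibliography}
\end{document}
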